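# EXACT ADAPTATION BY REDEFINING THE NUISANCE PARAMETER: CLOSE HYPOTHESES IN REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

A decision rule is adaptive if it attains the optimal error exponent for every value of an unknown nuisance parameter. We show that for two sufficiently close hypotheses in a smooth regular model, a finite-dimensional nuisance parameter can always be redefined, on any compact set, so that adaptation holds exactly. The new parameter differs from the orthogonal parameter of Cox and Reid by a third-order term, and it is unique if the nuisance set is a closed manifold. For distant families of equal dimension, an analogous result holds near a unique nondegenerate least favorable pair. The adaptive rule maximizes a weighted likelihood, with weights determined by the two families alone. Problems with more than two decisions and normal linear models are also considered.

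## 1 Multiple Decision Problem and the Nuisance Parameter

Suppose that independent observations $x_1,\dots,x_n$ follow one of $g$ distributions, which a rule $\delta$ has to name. All densities are taken with respect to a $\sigma$-finite measure $\mu$ and are positive on a common set. The *exponent* of $\delta$ at $P$ is $-\limsup n^{-1}\log P(\delta\text{ errs})$. For $P\ne Q$ put
$$H_s(P,Q)=\log\int p^sq^{1-s}\,d\mu,\qquad C(P,Q)=-\min_{0\le s\le1}H_s(P,Q).$$
The function $H_s$ is strictly convex in $s$ and vanishes at $0$ and $1$, so it has a single minimizer $s(P,Q)\in(0,1)$. By the theorem of Chernoff (1952), the best possible value of the smallest of the $g$ exponents is $\min_{i\ne j}C(P_i,P_j)$.

Now let the distributions $P_i^\alpha$ involve an unknown parameter $\alpha$, and put $c(\alpha)=\min_{i\ne j}C(P_i^\alpha,P_j^\alpha)$. A rule is *adaptive* if its exponent at every $P_i^\alpha$ is at least $c(\alpha)$. Write
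$$F(P,Q;x,y)=\min_{0\le s\le1}\,[H_s(P,Q)+sx+(1-s)y].$$
For a finite nuisance set, Rukhin (1984, 2000) proved that an adaptive rule exists exactly when
$$F\big(P_i^\alpha,P_j^{\alpha'};c(\alpha),c(\alpha')\big)\le0\quad\text{for all } i\neq j,\ \alpha,\ \alpha'. \tag{1}$$
Given weights $w$, let $\delta_w$ choose an index $i$ which maximizes
$$\max_\alpha\ e^{nw(P_i^\alpha)}\prod_{l=1}^n p_i^\alpha(x_l).$$
Under (1), the weights $w(P_i^\alpha)=c(\alpha)$ give an adaptive rule. Rukhin's examples show that (1) often fails, and that this rule can then be inconsistent. Liese and Miescke (1999) extended the criterion to general sequences of experiments. Feder and Merhav (2002) studied the largest fraction of $c(\alpha)$ that one rule can attain. In these works the nuisance parameter is given in advance.

In point estimation more is known. The adaptation condition of Stein (1956) is orthogonality of the two parameters with respect to Fisher information. For a scalar parameter of interest, it can always be arranged locally by redefining the nuisance parameter (Cox and Reid, 1987). We ask whether the same is true of (1). Orthogonality itself is not enough, as Section 5.2 shows.

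Take $g=2$, and consider two families $\{P_a:a\in M_1\}$ and $\{Q_b:b\in M_2\}$. A nuisance parameter is then a *labelling*, that is, a set $\Gamma\subset M_1\times M_2$ of pairs. It *covers* the points which occur in these pairs. It is *adaptive* if one rule has exponent at least $C(P_a,Q_b)$ at both members of every pair in $\Gamma$. Changing the labelling of given families leaves the composite hypotheses as they are. It changes the simple problems that serve as benchmarks.

Our main result, Theorem 2, constructs an adaptive labelling for close hypotheses in any regular model. The corresponding rule has a description free of labellings: its exponent cannot be raised anywhere without being lowered at a distribution where it is already no larger. Theorem 1 shows that a rule with this property exists for any two disjoint compact families, and gives the uniqueness statements. Theorem 3 treats families at an arbitrary distance. For these, Li, Liu and Ying (2018) showed that maximum likelihood attains Chernoff's bound at the least favorable pair. Under nondegeneracy assumptions, we attain it on a set of pairs which covers a neighborhood in each family.

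These results concern exponents rather than ratios of error probabilities, and Theorems 2 and 3 require finite-dimensional nuisance parameters. Distant families need not have an adaptive labelling which covers them entirely (Section 5.3).

## 2 Balanced Weights: Consistency and Uniqueness

A family is *compact* if its index set is a compact metric space, its densities are continuous in the index for each observation, and their supremum is integrable. Let $M_1,M_2$ index two compact families with no distribution in common. We write $H_s(a,b)$ for $H_s(P_a,Q_b)$, and similarly for $C$, $s$ and $F$. These functions are continuous, and $C_0=\min C>0$.

The function $F$ is nondecreasing in $x$ and $y$, and $F(a,b;t,t)=t-C(a,b)$. For positive $x,y$ the expression minimized in $F$ is positive at $s=0,1$. Therefore
$$F(a,b;x,y)=0,\quad x'\ge x>0,\quad y'\ge y>0,\quad (x',y')\ne(x,y)\ \Longrightarrow\ F(a,b;x',y')>0. \tag{2}$$

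A positive function $w$ on the disjoint union $M_1\cup M_2$ is *feasible* if $F(a,b;w(a),w(b))\le0$ for all $a,b$. A pair is *tight* if equality holds. A *partner* of a point is a point of the other family which forms a tight pair with it and has no larger weight. Feasible weights are *balanced* if every point has a partner.

Let $\beta$ be a continuous injection of a compact set $K\subset M_1$ into $M_2$, and let $c(\alpha)=C(\alpha,\beta\alpha)$. We call $\beta$ *strictly adaptive* on $K$ if, for some $\kappa>0$ and some Lipschitz function $\sigma=\sigma(\alpha,\alpha')$ with values in $(0,1)$,
$$H_\sigma(\alpha,\beta\alpha')+\sigma c(\alpha)+(1-\sigma)c(\alpha')\le-\kappa\,d(\alpha,\alpha')^2,\qquad \alpha,\alpha'\in K. \tag{3}$$
Necessarily $\sigma(\alpha,\alpha)=s(\alpha,\beta\alpha)$.

**Theorem 1** *Consider two disjoint compact families.*

1. *Continuous balanced weights $w$ exist. The rule $\delta_w$ has exponent exactly $w$, and $\min w=C_0$. Thus it is consistent, and its smallest exponent is the best possible. A rule with a larger exponent at some point has a smaller exponent at each partner of that point.*
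2. *Suppose that the families are finite, or that a strictly adaptive $\beta$ maps $M_1$ onto $M_2$. Then the balanced weights are unique, and $\delta_w$ is adaptive for every adaptive labelling which covers both families. In the second case the graph of $\beta$ is the only such labelling.*

For two decisions and a finite nuisance set, this supplies the compromise sought in Section 3 of Rukhin (2000): the rule is always consistent, and it is adaptive whenever any rule is.

For finite families, the construction below is the lilypond growth of Häggström and Meester (1996), which is also the usual construction of max-min fair allocations (Bertsekas and Gallager, 1992). The use of descending chains to prove uniqueness comes from the same subject; see Daley and Last (2005). Continuous families do have infinite descending chains, and an additional estimate is needed for them. We start with two lemmas. The first is Rukhin's argument, adjusted to compact families.

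**Lemma 1** *If a rule has exponents at least $x$ at $P_a$ and $y$ at $Q_b$, then $F(a,b;x,y)\le0$. If $w$ is continuous and feasible, then $\delta_w$ has exponent at least $w$. The latter statement also holds for $g$ compact families, if $w$ is feasible for every two of them.*

PROOF. The sum of the two error probabilities, multiplied respectively by $e^{nx}$ and $e^{ny}$, is at least
$$\int\min\Big\{e^{nx}\prod p_a(x_l),\ e^{ny}\prod q_b(x_l)\Big\}\,d\mu^n.$$
By Chernoff's theorem this integral is $\exp\{nF(a,b;x,y)+o(n)\}$. The first statement follows.

Fix $a$ and $\eta>0$. For each $b$ choose $s\in(0,1)$ attaining $F(a,b;w(a),w(b))$. By dominated convergence, $b$ has a neighborhood $B$ such that $\bar q=\sup_{b'\in B}e^{w(b')}q_{b'}$ satisfies
$$\int(e^{w(a)}p_a)^s\,\bar q^{\,1-s}\,d\mu\le e^\eta .$$
Finitely many such neighborhoods cover the competing families. An error implies $\prod\bar q(x_l)\ge e^{nw(a)}\prod p_a(x_l)$ for one of them. By Markov's inequality, each of these events has probability at most $e^{-n(w(a)-\eta)}$. □

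By Lemma 1 and (2), a rule adaptive for $\Gamma$ has exponent exactly $C(a,b)$ at both members of each pair in $\Gamma$. Hence its exponents are balanced weights on the covered subfamilies, and the members of each pair are partners of one another.

**Lemma 2** *Let $\beta$ be strictly adaptive on $K$, and let $w$ be feasible. Suppose that for some $\gamma\le\infty$ and $U\subset K$,*
$$\{w<\gamma\}=U\cup\beta(U),\qquad w(\alpha)=w(\beta\alpha)=c(\alpha)\quad(\alpha\in U).$$
*Let $w'$ be balanced weights on any two subfamilies containing $U$ and $\beta(U)$. Then $\{w'<\gamma\}=U\cup\beta(U)$, and $w'=w$ on this set. For $\alpha\in U$, the points $\alpha$ and $\beta\alpha$ are each other's only $w'$-partners.*

PROOF. Suppose that $w'(a_0)>w(a_0)$ for some $a_0\in U$. Given $a_j\in U$ with $u_j=w'(a_j)-w(a_j)>0$, put $b_j=\beta a_j$. By (2), $v_j=w(b_j)-w'(b_j)>0$. Let $a_{j+1}$ be a $w'$-partner of $b_j$. Again by (2), $u_{j+1}>0$, and
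$$w(a_{j+1})+u_{j+1}=w'(a_{j+1})\le w'(b_j)=w(a_j)-v_j .$$
Thus $a_{j+1}\in U$, the construction continues indefinitely, and
$$\sum_j(u_j+v_j)<\infty. \tag{4}$$

The numbers $s_j=s(a_j,b_j)$ stay in a compact subset of $(0,1)$. The derivative $\partial_s^2H_s$ is positive and jointly continuous for $0<s<1$. Together with convexity this gives $H_s(a_j,b_j)+c(a_j)\ge\kappa_1(s-s_j)^2$ on $[0,1]$, with $\kappa_1>0$ independent of $j$. Since $w'$ is feasible, for some $s$
$$0\ge\kappa_1(s-s_j)^2+su_j-(1-s)v_j\ge s_ju_j-(1-s_j)v_j-L(u_j+v_j)^2 .$$
Here and below $L$ denotes constants independent of $j$.

Next let $d_j=d(a_{j+1},a_j)$ and $\sigma=\sigma(a_{j+1},a_j)$. The pair $(a_{j+1},b_j)$ is $w'$-tight, so (3) yields
$$0\le-\kappa d_j^2+\sigma u_{j+1}-(1-\sigma)v_j .$$
Both $|\sigma-s_j|$ and $|\sigma-s_{j+1}|$ are at most $Ld_j$. Maximizing over $d_j$, we obtain
$$0\le s_{j+1}u_{j+1}-(1-s_j)v_j+L(u_{j+1}+v_j)^2 .$$
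The positive sequence $z_{2j}=s_ju_j$, $z_{2j+1}=(1-s_j)v_j$ therefore satisfies $z_{j+1}\ge z_j-L(z_j+z_{j+1})^2$. It follows that $z_{j+1}\ge z_j(1-4Lz_j)$. By (4), a tail of the product $\prod(1-4Lz_j)$ is positive. Hence $z_j$ is bounded away from zero, which contradicts (4).

We conclude that $w'\le w$ on $U$, and by symmetry on $\beta(U)$. Elsewhere $w\ge\gamma$, so $w'\le w$ on all of $\{w'<\gamma\}$. Take a point of this set and a $w'$-partner of it, which also belongs to the set. By (2), $w'=w$ at both points. They therefore lie in $U\cup\beta(U)$ and form a $w$-tight pair. By (3), this pair has the form $(\alpha,\beta\alpha)$. □

PROOF OF THEOREM 1. First let the families be finite. Raise all weights from zero at unit speed, and freeze a point as soon as it belongs to a tight pair. Feasibility is preserved, and nothing freezes before time $C_0$. Since $H_s\to0$ uniformly as $s\to0$ or $1$, there is a constant $L$ such that $F>0$ whenever one weight is at least $C_0$ and the other at least $L$. Thus all points freeze, and the resulting weights are balanced, with values in $[C_0,L]$.

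For compact families, apply this construction to increasing finite subsets with dense union. The same $L$ serves for all of them. The set of tight quadruples $(a,b,x,y)$ with $x,y\in[C_0,L]$ is compact. For $\eta>0$, (2) and uniform continuity show that on this set $F(a',b;x+\eta,y)>0$ whenever $d(a,a')$ is small enough. Applied to a point and its partner, this gives $w(a')<w(a)+\eta$. The same argument works on $M_2$. The finite weight functions thus have a common modulus of continuity, and a subsequence converges to a continuous feasible $w$. Limit points of partners are partners, so $w$ is balanced.

The statements about exponents follow from Lemma 1 and (2). The weight of a point is at least the value of $C$ between it and its partner, so $w\ge C_0$. At a pair minimizing $C$, no rule has both exponents above $C_0$.

Suppose that finite families have balanced weights $w,w'$ with $w'(a_0)>w(a_0)$. Pass to a $w$-partner of $a_0$, and then to a $w'$-partner $a_1$ of that point. By (2), $w(a_1)<w'(a_1)<w(a_0)$. Repeating this gives an infinite strictly decreasing sequence of weights, which is impossible. By symmetry $w=w'$. The strictly adaptive case is Lemma 2 with $\gamma=\infty$. The remark after Lemma 1 gives the assertions about labellings. □

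## 3 Adaptation for Close Hypotheses: Proof and Corollaries

Consider densities $f_z$, $z=(\theta,a)\in\Theta\times M$. Here $\Theta$ is an open subset of a Euclidean space, and $M$ is a connected smooth manifold without boundary, for instance a domain in $R^k$. Fix a Riemannian distance $d$ on $M$. The model is *regular* if:

* different values of $z$ give different distributions, and $f_z(x)$ is infinitely differentiable in $z$;
* for $0<s<1$, the function $f_z^sf_{z'}^{1-s}$ and each of its derivatives in $(s,z,z')$ are locally dominated by integrable functions;
* the Fisher information $I(z)$ is positive definite.

Write $I[v]=v^TIv$. The function $H_s(z,z')$ is then smooth and nonpositive, and it vanishes for $z=z'$, where its mixed second derivative is $s(1-s)I$. Hence, in local coordinates,
$$H_s(z,z')=-\tfrac12s(1-s)\,I(z)[z'-z]+O(|z'-z|^3). \tag{5}$$

Put $h=-I_{aa}^{-1}I_{a\theta}$, and let $J=I_{\theta\theta}-I_{\theta a}I_{aa}^{-1}I_{a\theta}$ be the efficient information. Solving the Cox–Reid equation $da=h\,d\theta$ along the segment from $\theta_1$ to $\theta_2$ takes $\alpha$ to a point which we denote by $\tau\alpha$. The two hypotheses are $p_a=f_{\theta_1,a}$ and $q_b=f_{\theta_2,b}$, and $\varepsilon=|\theta_2-\theta_1|$.

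**Theorem 2** *Let the model be regular, $\theta_0\in\Theta$, $K\subset M$ compact, and $r\ge2$ an integer. For all distinct $\theta_1,\theta_2$ in some neighborhood of $\theta_0$, there is a $C^r$ embedding $\beta$ of a neighborhood of $K$ into $M$ which is strictly adaptive on $K$. Thus one rule has exponent $c(\alpha)=C(f_{\theta_1,\alpha},f_{\theta_2,\beta\alpha})$ at both of these distributions for every $\alpha\in K$. Uniformly on $K$,*
$$d(\beta\alpha,\tau\alpha)=O(\varepsilon^3),\qquad c(\alpha)=\tfrac18J(\theta_1,\alpha)[\theta_2-\theta_1]+O(\varepsilon^3).$$
*The graph of $\beta$ is the only adaptive labelling in $K\times\beta(K)$ which covers both sets. If $M$ is compact and $K=M$, then $\beta$ is a diffeomorphism of $M$ onto itself.*

No regularity is required of the competing labellings in the uniqueness statement.

The proof reduces (1) to a differential equation. On the manifold of pairs $(a,b)$, with $s=s(a,b)$, define the differential form
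$$\omega=\frac1s\,\partial_aH_s\cdot da-\frac1{1-s}\,\partial_bH_s\cdot db=E_R\,[\,d\log p_a-d\log q_b\,], \tag{6}$$
where $R$ has density proportional to $p_a^sq_b^{1-s}$. Along the graph of a differentiable $\beta$ one has $dc=-\partial_aH_s\cdot da-\partial_bH_s\cdot db$. Therefore, on this graph,
$$\partial_bH_s\cdot db+(1-s)\,dc=-s(1-s)\,\omega. \tag{7}$$

**Lemma 3** *If a $C^1$ map $\beta$ gives an adaptive labelling on an open set, then $\omega$ restricted to its graph is zero.*

*Conversely, suppose that as $\theta_1,\theta_2\to\theta_0$ one has $\beta\to\mathrm{id}$ and $c\to0$ in $C^2$, and $s(\alpha,\beta\alpha)\to1/2$ uniformly, on a fixed compact neighborhood of $K$. Let $\Omega$ be the supremum over $K$ of the norm of $\omega$ pulled back by $\alpha\mapsto(\alpha,\beta\alpha)$. Then, for a fixed $\kappa>0$ and all $\theta_1,\theta_2$ close enough to $\theta_0$,*
$$H_\sigma(\alpha,\beta\alpha')+\sigma c(\alpha)+(1-\sigma)c(\alpha')\le\Omega\,d(\alpha,\alpha')-\kappa\,d(\alpha,\alpha')^2 \tag{8}$$
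*for $\alpha,\alpha'\in K$, where $\sigma=s(\alpha,\beta\alpha)$.*

PROOF. The function $\alpha'\mapsto F(\alpha,\beta\alpha';c(\alpha),c(\alpha'))$ is differentiable near $\alpha$, because the minimum over $s$ is interior and nondegenerate. Under adaptation it has a maximum at $\alpha$. Its differential there is (7), which proves the first statement.

For fixed $\alpha$, denote the left side of (8) by $\phi(\alpha')$. Then $\phi(\alpha)=0$, and $|d\phi(\alpha)|\le\Omega$ by (7). Uniformly in $\alpha$, the function $\phi$ converges in $C^2$ to $H_{1/2}((\theta_0,\alpha),(\theta_0,\alpha'))$. This limit is negative for $\alpha'\neq\alpha$, and its Hessian at $\alpha$ is $-I_{aa}/4$. Hence the Hessian of $\phi$ is uniformly negative definite on a ball of fixed radius about $\alpha$, and on the rest of $K$ the function $\phi$ is below a negative constant. Taylor's formula gives (8). □

It remains to find a graph on which $\omega$ vanishes. If $\eta$ is a 1-form with $d\eta$ nondegenerate, define a vector field $X$ by $d\eta(X,\cdot)=\eta$. Then $\eta(X)=0$, and Cartan's formula shows that the flow $\Phi_t$ of $X$ satisfies
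$$\Phi_t^*\eta=e^t\eta. \tag{9}$$
So $\eta$ vanishes on a compact invariant manifold along which the flow expands slowly. This observation is familiar in conformally symplectic dynamics (see Calleja, Celletti and de la Llave, 2013). The form $d\omega$ is an analogue of the symplectic form which Kim and McCann (2010) attach to a transportation cost.

We use the following case of the persistence theorem for normally hyperbolic manifolds (Fenichel, 1971; Hirsch, Pugh and Shub, 1977, Theorem 4.1). Let a smooth vector field $X_0$ vanish on a compact submanifold $Z$ without boundary, and let its linearized flow expand the normal bundle of $Z$ exponentially. Then, for each finite $r$, every field sufficiently close to $X_0$ in the smooth topology near $Z$ has a compact invariant $C^r$ manifold, which tends to $Z$ in $C^r$ as the field tends to $X_0$.

**Lemma 4** *Let $N$ be a compact Riemannian manifold without boundary, and write $(m,p)$ for the points of its tangent bundle. Let $\lambda=G_m(p,dm)$, where $G$ belongs to a compact smooth family of Riemannian metrics. Suppose that on $\{|p|\le1\}$ the smooth 1-forms $\eta$ satisfy $\eta-\lambda=O(\varepsilon^2)$, together with derivatives of every order. Then for small $\varepsilon$ the form $\eta$ vanishes on a $C^r$ graph $p=\pi(m)$, where $\pi\to0$ in $C^r$ and $\sup|\pi|=O(\varepsilon^2)$.*

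PROOF. In the coordinates $(m,G_mp)$, $\lambda$ is the canonical form of the cotangent bundle. Thus $d\lambda$ is nondegenerate, and the associated field $X_0$ is $\dot m=0$, $\dot p=p$. The field associated with $\eta$ is $X=X_0+O(\varepsilon^2)$, again with all derivatives. The persistence theorem, applied to the zero section, gives an invariant graph $p=\pi(m)$ with $\pi\to0$ in $C^r$.

At a point of the graph where $|p|^2$ is largest, its derivative along $X$ is zero. This reads $2|p|^2+O(\varepsilon^2|p|)=0$, so $\pi=O(\varepsilon^2)$.

In the coordinate $m$, the restriction of $X$ to the graph is $O(\varepsilon^2)$ in $C^1$. For $t\ge0$ its flow therefore stretches tangent vectors by at most $e^{L\varepsilon^2t}$. If $A$ is the supremum norm of the restriction of $\eta$, then (9) gives $e^tA\le e^{L\varepsilon^2t}A$. Hence $A=0$ once $L\varepsilon^2<1$. □

PROOF OF THEOREM 2. Write $\theta_{1,2}=\theta\mp\varepsilon e/2$ with $|e|=1$. All estimates below are uniform in $e$ and in $\theta$ near $\theta_0$. Let $\tau_t$ be the Cox–Reid transport from $\theta$ to $\theta+te$. For $m$ in a compact neighborhood of $K$ and a tangent vector $p$ with $|p|\le1$, put
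$$z(\varepsilon)=\big(\theta+\varepsilon e/2,\ \tau_{\varepsilon/2}(\exp_m(\varepsilon p/2))\big).$$
We use $(m,p)$ as coordinates of the pair $(z(-\varepsilon),z(\varepsilon))$, and for the moment allow $\varepsilon$ to have either sign.

Locally $z(\varepsilon)-z(-\varepsilon)=\varepsilon(e,he+p)+O(\varepsilon^2)$. By (5), the function $\varepsilon^{-2}H_s(z(-\varepsilon),z(\varepsilon))$ extends smoothly to $\varepsilon=0$, with value
$$-\tfrac12s(1-s)\big(J[e]+I_{aa}[p]\big).$$
Since $J[e]>0$, the implicit function theorem shows that $s$ and $C/\varepsilon^2$ are smooth up to and including $\varepsilon=0$. Their values there are $1/2$ and $(J[e]+I_{aa}[p])/8$.

The nuisance component of the vector $I\cdot(e,he+p)$ is $I_{aa}p$. Hence $\varepsilon^{-1}\partial_aH_s$ and $\varepsilon^{-1}\partial_bH_s$ extend smoothly to $\varepsilon=0$, with values $\pm s(1-s)I_{aa}p$. At $\varepsilon=0$ we have $da=db=dm$. By (6), the form $\omega/\varepsilon$ therefore extends smoothly, with value $I_{aa}p\cdot dm$. Replacing $\varepsilon$ by $-\varepsilon$ interchanges the two distributions, preserves $R$, and changes the sign of $\omega$. Thus $\omega/\varepsilon$ is even in $\varepsilon$, and
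$$\omega/\varepsilon=I_{aa}\,p\cdot dm+O(\varepsilon^2), \tag{10}$$
together with all derivatives in $(m,p)$.

If $M$ is compact, apply Lemma 4 with $N=M$ and $\eta=\omega/\varepsilon$. Otherwise, choose a compact domain with smooth boundary which contains $K$ in its interior. Let $N$ be its double, with a metric extending that of the domain. Take a smooth function $0\le\chi\le1$, supported inside the domain and equal to $1$ near $K$. Apply Lemma 4 to
$$\eta=\chi(m)\,\omega/\varepsilon+(1-\chi(m))\,\langle p,dm\rangle .$$
In either case $\omega$ vanishes on the graph $p=\pi(m)$ over a fixed neighborhood of $K$.

Along this graph the nuisance components $a(m)$ and $b(m)$ of the pair tend to the identity in $C^r$. So $\beta=b\circ a^{-1}$ is an embedding of a fixed neighborhood of $K$, and tends to the identity in $C^r$. For compact $M$ it is a diffeomorphism. The bound $\pi=O(\varepsilon^2)$ gives both expansions in the theorem. Moreover, $c\to0$ in $C^2$ and $s\to1/2$. Lemma 3 with $\Omega=0$ now yields (3), and the remaining assertions follow from Theorem 1. □

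The same argument determines when no change of the nuisance parameter is needed.

**Corollary 1** *In the setting of Theorem 2, let $K$ be the closure of an open set. For $\theta_1,\theta_2$ close enough to $\theta_0$, the original labelling is adaptive on $K$ if and only if*
$$E_R\,\partial_\alpha\log\frac{f_{\theta_1,\alpha}}{f_{\theta_2,\alpha}}=0\qquad(\alpha\in K), \tag{11}$$
*with $R$ as in (6). If $I_{a\theta}\equiv0$, then, whether or not (11) holds, one rule attains the fraction $1-O(\varepsilon^4)$ of the optimal exponent for every $\alpha\in K$.*

PROOF. By (5), $\beta=\mathrm{id}$ satisfies the assumptions of Lemma 3, which gives the equivalence. Under orthogonality the identity labelling is the graph $p=0$, so $\Omega=O(\varepsilon^3)$ by (10). The right side of (8) is then at most $L\varepsilon^6$. Hence the weights $c(\alpha)-L\varepsilon^6$ are feasible, and Lemma 1 applies. □

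The left side of (11) equals $I_{a\theta}(\theta_2-\theta_1)+O(\varepsilon^2)$. Stein's condition is thus the vanishing of its first term.

**Corollary 2** *In a regular model let $\theta_i=\theta_0+\varepsilon t_i$, $i=1,\dots,g$, with distinct fixed $t_i$, and let $K$ be compact. Join $i$ and $j$ if, for some $\alpha\in K$, this pair minimizes $J(\theta_0,\alpha)[t_i-t_j]$. Suppose that the resulting graph has no cycles, which is always true for scalar $\theta$. Then for small $\varepsilon>0$ there are embeddings $\beta_1=\mathrm{id},\beta_2,\dots,\beta_g$ of $K$ such that the problem with densities $f_{\theta_i,\beta_i\alpha}$, $\alpha\in K$, has an adaptive rule.*

PROOF. For scalar $\theta$ only neighboring values can be joined, so there are no cycles.

Extend the graph to a tree rooted at $1$. Apply Theorem 2 to each edge, on a larger compact set, and define the $\beta_i$ by composition. Locally $\beta_i\alpha=\alpha+\varepsilon h(t_i-t_1)+O(\varepsilon^2)$. Hence the optimal exponent is
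$$c(\alpha)=\tfrac18\varepsilon^2\min_{i\ne j}J(\theta_0,\alpha)[t_i-t_j]+O(\varepsilon^3).$$
For an edge of the tree, (1) follows from Theorem 2 and the monotonicity of $F$.

For any other pair $i,j$, we show that $-H_{1/2}\ge\max\{c(\alpha),c(\alpha')\}$, which implies (1). On compact sets $-H_{1/2}(z,z')$ is bounded below by a positive multiple of the squared distance. This settles the case $d(\alpha,\alpha')\ge L\varepsilon$ for a large fixed $L$. In the remaining case, (5) gives
$$-H_{1/2}\ge\tfrac18\varepsilon^2J(\theta_0,\alpha)[t_i-t_j]-O(\varepsilon^3),$$
since $J$ is the minimum of $I$ over nuisance displacements. The pair is not joined, so by compactness its $J$-value exceeds the minimum by a fixed positive amount. Also $c(\alpha')=c(\alpha)+O(\varepsilon^3)$. The required inequality follows, and Lemma 1 completes the proof. □

For vector $\theta$, this corollary does not require an orthogonal parametrization of the whole model to exist.

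## 4 Adaptation for Separate Families

We now drop closeness and consider two disjoint compact families, as in the testing problem of Cox (1961). Call a minimizing pair $(a_0,b_0)$ of $C$ *nondegenerate* if:

* near this pair both families are parametrized by open subsets of the same space $R^k$;
* $H_s(a,b)$ is smooth near $(s(a_0,b_0),a_0,b_0)$;
* the Hessian of $C$ at the pair is positive definite, and its block $C_{ab}$ is invertible.

**Theorem 3** *Suppose that the minimum $C_0$ of $C$ is attained at a single pair, which is nondegenerate. Then there is a smooth diffeomorphism $\beta$ from a compact neighborhood $K$ of $a_0$ onto a neighborhood of $b_0$, with $\beta a_0=b_0$, such that the following holds for all $\gamma>C_0$ sufficiently close to $C_0$. Put $U=\{\alpha\in K:C(\alpha,\beta\alpha)<\gamma\}$.*

*Every rule $\delta_w$ of Theorem 1 has exponent $C(\alpha,\beta\alpha)$ at $P_\alpha$ and $Q_{\beta\alpha}$ for $\alpha\in U$, and exponent at least $\gamma$ at all other points of the two families. Every adaptive labelling which covers $U$ and $\beta(U)$ pairs each $\alpha\in U$ with $\beta\alpha$ only.*

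PROOF. Put the minimizing pair at the origin and write $s=s(0,0)$. After linear changes of $a$ and $b$, the singular value decomposition gives
$$C(a,b)=C_0+\tfrac12\sum_j(a_j^2-2\rho_ja_jb_j+b_j^2)+O(|a|^3+|b|^3),\qquad0<\rho_j<1 .$$
Since $\partial_aH=-\partial_aC$ and $\partial_bH=-\partial_bC$, the linear part of (6) is
$$\sum_j\Big[-\frac{a_j-\rho_jb_j}{s}\,da_j+\frac{b_j-\rho_ja_j}{1-s}\,db_j\Big].$$
At the origin, $d\omega=\sum_j\rho_j\,db_j\wedge da_j/(s(1-s))$ is nondegenerate. The field defined by $d\omega(X,\cdot)=\omega$ vanishes there, and its linearization is
$$\dot a_j=s\,(a_j-b_j/\rho_j),\qquad\dot b_j=(1-s)(b_j-a_j/\rho_j).$$
The $j$-th block has determinant $s(1-s)(1-\rho_j^{-2})<0$. It has one positive eigenvalue and one negative eigenvalue $\nu_j$. The eigenline of $\nu_j$ is $b_j=\ell_ja_j$, where $\ell_j=\rho_j(s-\nu_j)/s>0$.

By the stable manifold theorem, the local stable manifold of $X$ is the graph of a smooth map $\beta$ with $\beta'(0)=\mathrm{diag}(\ell_j)$. The flow contracts tangent vectors to this manifold. By (9), $\omega$ vanishes on it.

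Let $c(\alpha)=C(\alpha,\beta\alpha)$, $v=c\circ\beta^{-1}$, and
$$\Psi(\alpha,b)=-C(\alpha,b)+s(\alpha,b)\,c(\alpha)+(1-s(\alpha,b))\,v(b).$$
By (7), on the graph we have $(1-s(\alpha,b))\nabla v(b)=\partial_bC(\alpha,b)$. Hence $\Psi$ and $\partial_b\Psi$ vanish at $b=\beta\alpha$. Differentiating the same identity at the origin, where $\nabla v=0$, gives $(1-s)\nabla^2v(0)=\mathrm{diag}(1-\rho_j/\ell_j)$. Therefore
$$\partial_b^2\Psi(0,0)=-\mathrm{diag}(\rho_j/\ell_j).$$
It follows that $\Psi(\alpha,b)\le-\kappa|b-\beta\alpha|^2$ near the origin. So $\beta$ is strictly adaptive on a small closed ball $K$, with $\sigma(\alpha,\alpha')=s(\alpha,\beta\alpha')$.

The minimizing pair is unique, so for $\gamma$ close to $C_0$ we have $C>\gamma$ outside $K\times\beta(K)$. Put $w(\alpha)=w(\beta\alpha)=\min\{c(\alpha),\gamma\}$ for $\alpha\in K$, and $w=\gamma$ elsewhere. These weights are feasible on $K\times\beta(K)$ by (3). They are feasible for all other pairs because there $F\le\gamma-C<0$. Lemma 2, together with Theorem 1 and the remark after Lemma 1, gives both conclusions. □

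## 5 Further Examples

In all three examples the observations are normal with identity covariance matrix. For means at distance $D$ one has $H_s=-s(1-s)D^2/2$ and $C=D^2/8$. Weights $x,y$ are feasible exactly when $\sqrt{2x}+\sqrt{2y}\le D$, as in Section 5.3 of Rukhin (2000).

### 5.1 Normal Linear Models

Let the mean lie in one of two affine subspaces of equal dimension. Here an adaptive labelling exists globally, at any distance.

Place the origin at the midpoint of a shortest segment between the subspaces, and let $2\psi_j\in[0,\pi/2]$ be their principal angles. The subspaces can be written as
$$m_\pm(\alpha)=\pm d_0+\sum_j\alpha_j(\cos\psi_j\,e_j\pm\sin\psi_j\,e_j').$$
The vectors $e_j,e_j'$ are orthonormal and orthogonal to $d_0$; the vector $e_j'$ is omitted when $\psi_j=0$. For this labelling,
$$2c(\alpha)=|d_0|^2+\sum_j\alpha_j^2\sin^2\psi_j .$$
We exclude the common points of the subspaces, where $c=0$.

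Put $\xi_j=\bar x\cdot e_j$ and $\zeta_j=\bar x\cdot e_j'$. The weighted log-likelihoods are
$$\Lambda_\pm=\max_\alpha\Big[c(\alpha)-\tfrac12|\bar x-m_\pm(\alpha)|^2\Big]=-\tfrac12|\bar x|^2\pm\bar x\cdot d_0+\tfrac12\sum_j(\xi_j\pm\zeta_j\tan\psi_j)^2 .$$
Thus $\delta_w$ decides by the sign of
$$\bar x\cdot d_0+\sum_j\xi_j\zeta_j\tan\psi_j. \tag{12}$$
Since $\tan\psi_j\le1$, we have $\Lambda_++\Lambda_-\le0$. If $|\bar x-m_+(\alpha)|^2<2c(\alpha)$, then $\Lambda_+>0>\Lambda_-$ and the decision is correct. The same holds with the signs reversed. The error probability is therefore at most the probability that a chi-square variable, with a fixed number of degrees of freedom, exceeds $2nc(\alpha)$. So (12) is adaptive.

The maximum likelihood rule, which compares residual sums of squares, uses (12) with $\sin\psi_j\cos\psi_j$ in place of $\tan\psi_j$. Its boundary passes through the midpoint $x^*$ of $m_+(\alpha)$ and $m_-(\alpha)$, with nonzero normal vector
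$$d_0+\sum_j\alpha_j\sin\psi_j\cos^2\psi_j\,e_j' .$$
Its exponent is thus at most $c(\alpha)$. It is strictly smaller unless this normal is parallel to $m_+(\alpha)-x^*=d_0+\sum_j\alpha_j\sin\psi_j\,e_j'$.

Suppose that there are two different positive principal angles, or that $d_0\ne0$ and some angle is positive. Then the exponent of (12) is never smaller than that of least squares, and is strictly larger for almost every $\alpha$. Related improvements of the generalized likelihood ratio test for linear Gaussian channels were found by Erez and Feder (2003).

### 5.2 An Orthogonal Model

Identify the plane with the complex numbers, and let the mean be $m=(\alpha+i\theta)^3$ with $\alpha,\theta>0$. This map is conformal, so the parameters are orthogonal. For $\theta_{1,2}=\theta\mp\varepsilon/2$, with means $m_1,m_2$, the left side of (11) equals
$$\tfrac12(m_2-m_1)\cdot\partial_\alpha(m_1+m_2)=3\alpha\theta\varepsilon^3\ne0 .$$
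By Lemma 3, the orthogonal labelling is not adaptive on any interval, however close the hypotheses are. By Theorem 2, for small $\varepsilon$ a correction of size $O(\varepsilon^3)$ makes it adaptive on any given compact interval.

### 5.3 Two Distant Families

Let the mean lie either on the unit circle about the origin or on the circle of radius $10$ about $(12,0)$. The second circle contains $(2,0)$, so feasible weights satisfy $\sqrt{2w}\le3$ on the first. It also contains $(22,0)$, and a point paired with this one in an adaptive labelling would need $\sqrt{2w}\ge21/2$. Hence no adaptive labelling covers both circles.

The closest pair, $(1,0)$ and $(2,0)$, is unique and nondegenerate, so Theorem 3 applies near it. Its restriction to a neighborhood of the least favorable pair therefore cannot be removed in general.
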